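\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts, amssymb, amsmath}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\E}{{\sf E}}
\renewcommand{\P}{{\sf P}}
\newcommand{\I}{\mathbb{I}}

\title{On convergence of the indexes of random sums\\ under the coherency condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small

{\bf Abstract.} We study random sums of row-wise independent, not necessarily identically distributed random variables with independent indexes. We assume the coherency condition of Korolev and Zeifman, which means that the normalized non-random sums selected by the index are close to one law, the kernel. We find all non-degenerate kernels compatible with a given limit law of the random scale factor generated by the index. Hence we deduce a criterion valid for every non-degenerate kernel: if the centering is an affine function of the scaling with convergent coefficients, then the normalized random sums converge if and only if the scale factors converge. No moment, infinitesimality, compactness or identifiability condition is needed. Among continuous relations between centering and scaling, only the affine ones have this property. For the variance-mean relation with positive bias the criterion fails for standardized gamma kernels arbitrarily close to the normal law.

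}

\section{Introduction}

The distribution of a sum of a random number of random variables is shaped by the summands and by their number. Transfer theorems describe how these two sources of randomness combine in the limit \cite{GK}. In applications one often argues in the opposite direction: a mixture is fitted to the observed sums, and the mixing law is taken for the law of the normalized index. This step is justified only if the convergence of the sums implies that of the indexes.

A general framework for such questions was given by V.~Yu.~Korolev and A.~I.~Zeifman \cite{KZ}. There a normalized random sum is written as $Z_n=U_nY_{n,N_n}+V_n$, where $Y_{n,k}$ are normalized non-random sums, and the scale factor $U_n$ and the shift $V_n$ are functions of the index $N_n$. Their {\it coherency condition} requires that $Y_{n,k}$ be close in distribution to a fixed random variable $Y$ for most values $k$ of the index. We call $Y$ the {\it kernel}. Under this condition and a compactness assumption, $Z_n$ converges to $Z$ if and only if $(U_n,V_n)$ approaches a weakly relatively compact sequence from the set $\mathcal{W}(Z|Y)$ of pairs $(U,V)$ such that $UY+V$ is distributed as $Z$. This criterion allows $(U_n,V_n)$ to move along $\mathcal{W}(Z|Y)$ without converging, and it says nothing about the kernel. So we ask: {\it which kernels can occur for sums, and can $U_n$ really fail to converge when $Z_n$ converges and $V_n$ is a given function of $U_n$?}

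The earlier results known to us give the convergence of the indexes under additional assumptions. The case of identically distributed summands goes back to Sz\'asz and Freyer \cite{SF}, see also \cite{GK}. General convergence conditions for non-identically distributed summands were studied in \cite{Szasz}. In \cite{K94} the convergence of randomly indexed sequences was related to the identifiability of the corresponding mixtures. This approach gives criteria in terms of the indexes for normal variance-mean mixtures (\cite{K13} and \cite[theorem 4]{KZ}) and for scale mixtures of stable laws (see, e.g., \cite{KZ19}). For the normal kernel, identifiability on every compact continuous graph of the mean against the variance was proved recently in \cite{NN}. For an arbitrary kernel, however, even pure scale mixtures need not be identifiable. The classical sufficient condition of Teicher \cite{Teicher} is that the Mellin transform of the kernel vanish on no interval.

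We show that for sums this condition need not be assumed. As soon as a limit of $U_n$ takes two positive values, the additive structure makes the kernel decomposable, and the Mellin transform of a non-degenerate decomposable law cannot vanish on an interval.

Section 2 contains the notation and three lemmas. In Section 3 we describe all triples $(Y,U,V)$ with non-degenerate $Y$ that can occur for sums. In Section 4 we take $V_n=\alpha_nU_n+\beta_n$ with convergent coefficients. Under a weakened coherency condition we prove that, trivial limits aside, the convergence of any two of the sequences $Y_{n,N_n}$, $U_n$, $Z_n$ implies that of the third. In Section 5 we show that for every continuous non-affine function $\varphi$ there is a coherent scheme with $V_n=\varphi(U_n)$ in which $Z_n$ converges and $U_n$ does not. In Section 6 such a scheme is constructed under the moment normalization of \cite[theorem 4]{KZ}, with a kernel as close to the normal law as we please.

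\section{Notation. Decomposable laws and their scale mixtures}

We write $\eqd$ for equality in distribution, $\Longrightarrow$ for weak convergence and $\I(A)$ for the indicator of $A$. In expressions like $UY+V$ or $cY+R$ the variable $Y$ is independent of the others.

A {\it summation scheme} consists of a row-wise independent array $\{X_{n,j}\}$, positive integer-valued indexes $N_n$ independent of the corresponding rows, and constants $a_{n,k},c_n\in\mathbb{R}$, $b_{n,k},d_n>0$. Keeping the notation of \cite{KZ}, put $S_{n,k}=X_{n,1}+\ldots+X_{n,k}$ and
$$
Y_{n,k}=\frac{S_{n,k}-a_{n,k}}{b_{n,k}},\quad
U_n=\frac{b_{n,N_n}}{d_n},\quad
V_n=\frac{a_{n,N_n}-c_n}{d_n},\quad
Z_n=\frac{S_{n,N_n}-c_n}{d_n}.
$$
Then we have the pointwise identity
$$
Z_n=U_nY_{n,N_n}+V_n.\eqno(1)
$$
Let $h_{n,k}$ and $h$ be the characteristic functions of $Y_{n,k}$ and $Y$. The scheme is {\it coherent with kernel} $Y$, if
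$$
\lim_{n\to\infty}\E\sup_{|t|\le T}|h_{n,N_n}(t)-h(t)|=0\quad\text{for all }T>0.\eqno(2)
$$
Let $h_n(t)=\E h_{n,N_n}(t)$ be the characteristic function of $Y_{n,N_n}$. We call the scheme {\it weakly coherent}, if
$$
\lim_{n\to\infty}\E\sup_{|t|\le T}|h_{n,N_n}(t)-h_n(t)|=0\quad\text{for all }T>0.\eqno(3)
$$
Weak convergence is equivalent to locally uniform convergence of characteristic functions. Therefore (2) holds if and only if (3) holds and $Y_{n,N_n}\Longrightarrow Y$.

Part (a) of the first lemma is essentially lemma 1 and theorem 1 of \cite{KZ}.

\smallskip

{\sc Lemma 1.} {\it {\rm(a)} If $(3)$ holds and $\{U_n\}$ is tight, then
$$
\E e^{itZ_n}-\E h_n(tU_n)e^{itV_n}\longrightarrow0,\quad t\in\mathbb{R}.
$$
If $(2)$ holds and $(U_n,V_n)\Longrightarrow(U,V)$, then $Z_n\Longrightarrow UY+V$.

{\rm(b)} If $(2)$ holds, then there are sets $K_n\subseteq\mathbb{N}$ such that $\P(N_n\in K_n)\to1$ and $Y_{n,k_n}\Longrightarrow Y$ for every choice of $k_n\in K_n$.}

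\smallskip

{\sc Proof.} (a) For any $\gamma>0$ the modulus of the difference does not exceed
$$
\E\sup_{|\tau|\le\gamma|t|}|h_{n,N_n}(\tau)-h_n(\tau)|+2\P(U_n>\gamma).
$$
Let $n\to\infty$ and then $\gamma\to\infty$. Under (2) the same argument applies with $h$ in place of $h_n$, and $h(tu)e^{itv}$ is bounded and continuous in $(u,v)$.

(b) Put $\Delta_{n,k}=\sum_{m\ge1}2^{-m}\sup_{|t|\le m}|h_{n,k}(t)-h(t)|$. By (2), $\epsilon_n=\E\Delta_{n,N_n}\to0$. By the Markov inequality we can take $K_n=\{k:\Delta_{n,k}\le\sqrt{\epsilon_n}\}$. This proves the lemma.

\smallskip

Let $D(Y)$ be the set of all $c\in[0,1]$ for which there is a random variable $R$ such that
$$
Y\eqd cY+R.\eqno(4)
$$
This is the nonnegative part of the Urbanik decomposability semigroup of $Y$. It is a closed multiplicative semigroup containing $0$ and $1$ \cite{Urbanik, Bunge}. The law of $Y$ is called {\it self-decomposable}, if $D(Y)=[0,1]$. Such laws are infinitely divisible \cite{Sato}.

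A non-degenerate law satisfying (4) with $0<c<1$ is known to have no atoms \cite{Wolfe}. We need a power bound of the kind familiar for self-similar measures (see, e.g., \cite{FL}), but without any restriction on the tails of $R$. We obtain it by the classical device of extracting a Bernoulli component.

\smallskip

{\sc Lemma 2.} {\it Let $Y$ be non-degenerate and $D(Y)\cap(0,1)\neq\varnothing$. Then there are $C,\delta>0$ such that $\P(y\le Y\le y+x)\le Cx^{\delta}$ for all $y\in\mathbb{R}$ and $x>0$. In particular, $\E|Y|^{-\delta/2}<\infty$.}

\smallskip

{\sc Proof.} Let (4) hold with $0<c<1$. The variable $R$ is non-degenerate, since otherwise $|h(t)|=|h(c^jt)|\to1$ for all $t$. Hence there are bounded intervals $I_0,I_1$ and numbers $0<\eta<M$, $0<p<\frac12$ such that $\P(R\in I_i)\ge p$, $i=0,1$, and $\eta\le x_1-x_0\le M$ for all $x_i\in I_i$.

Write the law of $R$ as $p\nu_0+p\nu_1+(1-2p)\nu_2$, where the $\nu_i$ are probability measures and $\nu_0,\nu_1$ are concentrated on $I_0,I_1$. With probability $2p$ let $(A,A+B)$ have the law $\nu_0\times\nu_1$. Otherwise let $B=0$ and let $A$ have the law $\nu_2$. Then $R\eqd A+\zeta B$, where $\zeta$ is independent of $(A,B)$ and uniform on $\{0,1\}$.

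Choose a power $\theta=c^j$ so small that $M\theta/(1-\theta)\le\eta/2$. Iterating (4) $jm$ times, we see that $Y$ is distributed as the sum of
$$
T_m=\sum\nolimits_{k=0}^{m-1}\theta^k(A_k+\zeta_kB_k)
$$
and an independent remainder, where $(A_k,B_k,\zeta_k)$ are independent copies of $(A,B,\zeta)$.

Fix all $(A_k,B_k)$, and let $L$ be the number of $k<m$ with $B_k\ne0$. Take two different choices of the corresponding $L$ digits $\zeta_k$, and let $k$ be the first place where they differ. The two values of $T_m$ differ by at least
$$
\theta^k\Big(\eta-\frac{M\theta}{1-\theta}\Big)>\frac{\eta\theta^m}{2}.
$$
So $T_m$ falls in a given interval of length $\eta\theta^m/2$ with conditional probability at most $2^{-L}$. Consequently,
$$
\sup_y\P(y\le Y\le y+\eta\theta^m/2)\le\E2^{-L}=(1-p)^m,\quad m\in\mathbb{N}.
$$
This proves the lemma with $\delta=\ln(1-p)/\ln\theta$.

\smallskip

Let $\mathcal{H}$ be the class of random variables $Y$ such that
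$$
\E|Y|^{-\delta}\I(Y\ne0)<\infty\quad\text{for some }\delta>0.\eqno(5)
$$
It contains the constants and, by lemma 2, every $Y$ with $D(Y)\cap(0,1)\ne\varnothing$. For a random variable $X$ put $M_X(z)=\E X^z\I(X>0)$. The function $M_X(it)$, $t\in\mathbb{R}$, is continuous and determines the law of $X$ on $(0,\infty)$. If $U\ge0$, then
$$
M_{|UY|}(it)=M_U(it)M_{|Y|}(it),\qquad M_{\pm UY}(it)=M_U(it)M_{\pm Y}(it).\eqno(6)
$$

\smallskip

{\sc Lemma 3.} {\it Let $U,U'\ge0$ and $Y,Y'\in\mathcal{H}$.

{\rm(a)} If $\P(Y\ne0)>0$ and $UY\eqd U'Y$, then $U\eqd U'$.

{\rm(b)} If $\P(U>0)>0$ and $UY\eqd UY'$, then $Y\eqd Y'$.}

\smallskip

{\sc Proof.} By (5) the functions $M_{|Y|}$, $M_{\pm Y}$, $M_{\pm Y'}$ are continuous in a strip $-\delta\le\operatorname{Re}z\le0$ and analytic inside it. By the Schwarz reflection principle, such a function vanishes identically if it vanishes on a segment of the imaginary axis.

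(a) Since $M_{|Y|}(0)>0$, we have $M_{|Y|}(it)\ne0$ on a dense set of $t$. By (6) and continuity, $M_U(it)=M_{U'}(it)$ for all $t$. So the laws of $U$ and $U'$ agree on $(0,\infty)$, and hence everywhere.

(b) Since $M_U(it)\ne0$ for small $t$, by (6) the differences $M_{\pm Y}-M_{\pm Y'}$ vanish on a segment of the imaginary axis, and hence identically. So the laws of $Y$ and $Y'$ agree on $\mathbb{R}\setminus\{0\}$. This proves the lemma.

\section{The structure of kernels of coherent schemes}

Let $\Sigma(U)$ be the set of positive points of the support of a random variable $U\ge0$.

\smallskip

{\sc Theorem 1.} {\it Let $Y$ be non-degenerate and let $(U,V)$ be a random pair with $U\ge0$. A summation scheme which is coherent with kernel $Y$ and satisfies $(U_n,V_n)\Longrightarrow(U,V)$ exists if and only if
$$
u/u'\in D(Y)\quad\text{for all }u,u'\in\Sigma(U),\ u<u'.\eqno(7)
$$
Moreover, $(7)$ follows already from $(2)$ and $U_n\Longrightarrow U$.}

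\smallskip

{\sc Proof.} {\it ``Only if'' part.} We adapt L\'evy's argument for the limit laws of normalized sums (see \cite[Sect.~15]{Sato}). Let $u<u'$ belong to $\Sigma(U)$, and let $K_n$ be as in lemma 1. For any $\epsilon>0$
$$
\liminf_{n\to\infty}\P(|U_n-u|<\epsilon,\ N_n\in K_n)\ge\P(|U-u|<\epsilon)>0.
$$
So for large $n$ we can choose $k_n\in K_n$ with $b_{n,k_n}/d_n\to u$. Similarly, choose $k_n'\in K_n$ with $b_{n,k'_n}/d_n\to u'$. Then
$$
\xi_n=\frac{S_{n,k_n}-a_{n,k_n}}{d_n}\Longrightarrow uY,\qquad
\xi'_n=\frac{S_{n,k'_n}-a_{n,k'_n}}{d_n}\Longrightarrow u'Y,
$$
and the sequence $\{\xi_n'-\xi_n\}$ is tight.

Suppose that $k_n\le k_n'$ for infinitely many $n$. For these $n$ the variable $\xi_n'-\xi_n$ is independent of $\xi_n$. Passing to a subsequence along which it converges, we get $u'Y\eqd uY+R$, that is, $u/u'\in D(Y)$.

In the opposite case the same argument gives $uY\eqd u'Y+R$. With $c=u/u'$ this implies $|h(t)|\ge|h(ct)|\ge|h(c^jt)|\to1$ for all $t$, which is impossible for a non-degenerate $Y$.

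\smallskip

{\it ``If'' part.} Approximate $(U,V)$ in distribution by pairs taking finitely many values, with first coordinates in the support of $U$. Fix $n$ and list the values of the $n$th pair as $(u_k,v_k)$, $1\le k\le m$, with $u_1\le\ldots\le u_m$. Let $N_n=k$ with the probability of the $k$th value. Put $u_0=v_0=0$.

There are independent $R_1,\ldots,R_m$ such that $u_kY\eqd u_{k-1}Y+R_k$. This is trivial if $u_{k-1}=0$ or $u_{k-1}=u_k$, and follows from (7) otherwise. Choose $0<\epsilon_n\le1/n$ so that $\epsilon_n\le u_k/n$ for all positive $u_k$. Put $X_{n,k}=R_k+v_k-v_{k-1}$ for $k\le m$, and add an independent copy of $\epsilon_nY$ to $X_{n,1}$. The terms with $k>m$ play no role. Finally, put
$$
a_{n,k}=v_k,\quad b_{n,k}=\max\{u_k,\epsilon_n\},\quad c_n=0,\quad d_n=1.
$$
Then $(U_n,V_n)\Longrightarrow(U,V)$. Moreover, $h_{n,k}(t)=h(t)$ if $u_k=0$, and $h_{n,k}(t)=h(t)h(t\epsilon_n/u_k)$ if $u_k>0$. Hence (2) holds, which proves the theorem.

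\smallskip

{\sc Corollary 1.} {\it Let $q$ be the supremum of the ratios $u/u'$ in $(7)$, with $q=0$ if there are none. If $q=1$, then the non-degenerate kernels compatible with $U$ are exactly the non-degenerate self-decomposable laws. If $q<1$, then some compatible kernel is not even infinitely divisible.}

\smallskip

{\sc Proof.} A closed multiplicative semigroup in $[0,1]$ which contains numbers $c<1$ arbitrarily close to $1$ is the whole of $[0,1]$. This settles the case $q=1$.

Let $q<1$ and $K=(1-q)^{-2}$. The characteristic function $h(t)=e^{-K|t|}\max\{1-|t|,0\}$ has zeros, so it is not infinitely divisible. For $0<c\le q$ we have $h(t)=h(ct)g(t)$, where $g$ is even, vanishes for $t\ge1$, and
$$
g(t)=e^{-\lambda t}\,\frac{1-t}{1-ct},\quad 0\le t\le1,\qquad\lambda=K(1-c)\ge\frac{1}{1-c}.
$$
For $0<t<1$
$$
e^{\lambda t}g''(t)=\lambda^2\frac{1-t}{1-ct}+\frac{2(1-c)}{(1-ct)^2}\Big(\lambda-\frac{c}{1-ct}\Big)\ge0.
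$$
Thus $g$ is nonincreasing and convex on $[0,\infty)$, and by P\'olya's criterion it is a characteristic function. Hence $[0,q]\subseteq D(Y)$, which proves the corollary.

\smallskip

{\sc Remark 1.} We have $q=1$ whenever the law of $U$ is not purely discrete. In this case coherency forces the kernel to be self-decomposable, although the rows are unrelated and the summands are not assumed to be infinitesimal.

\section{Inversion of the transfer theorem under affine centering}

In this section we assume that
$$
V_n=\alpha_nU_n+\beta_n,\qquad\alpha_n\to\alpha\in\mathbb{R},\quad\beta_n\to\beta\in\mathbb{R},\eqno(8)
$$
where $\alpha_n,\beta_n$ are non-random. This covers non-centered sums, for which $a_{n,k}=c_n=0$.

\smallskip

{\sc Theorem 2.} {\it Let a summation scheme be weakly coherent and satisfy $(8)$. Then any two of the following statements imply the third one{\rm:}

\smallskip

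\noindent{\rm(A)} $Y_{n,N_n}\Longrightarrow Y$ for some $Y$ with $\P(Y\ne-\alpha)>0;$

\noindent{\rm(B)} $U_n\Longrightarrow U$ for some $U$ with $\P(U>0)>0;$

\noindent{\rm(C)} $Z_n\Longrightarrow Z$ for some $Z$ with $\P(Z\ne\beta)>0$.

\smallskip

\noindent The limits are related by $Z\eqd U(Y+\alpha)+\beta$.}

\smallskip

{\sc Proof.} Replace $a_{n,k}$ by $a_{n,k}-\alpha_nb_{n,k}$ and $c_n$ by $c_n+\beta_nd_n$. This adds $\alpha_n$ to $Y_{n,k}$, subtracts $\beta_n$ from $Z_n$ and preserves (3). So we may assume that $V_n=0$ and $\alpha=\beta=0$.

First, (A) and (3) give (2). Hence, by lemma 1, (A) and (B) imply (C) with $Z\eqd UY$.

Second, assume (A) and (C). Choose $\epsilon>0$ with $\P(|Y|>\epsilon)>\epsilon$. By lemma 1(b), for large $n$ we have $\P(|Y_{n,k}|>\epsilon)>\epsilon$ for all $k\in K_n$. Conditioning on $N_n$ in (1), for these $n$ we obtain
$$
\P(|Z_n|>\epsilon x)\ge\epsilon\,\P(U_n>x,\ N_n\in K_n),\quad x>0.\eqno(9)
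$$
Hence $\{U_n\}$ is tight. Let $U$ and $U'$ be its limits along two subsequences. By lemma 1,
$$
UY\eqd Z\eqd U'Y,
$$
so the sets $\Sigma(U)$ and $\Sigma(U')$ are nonempty. It suffices to show that $U\eqd U'$.

If $Y\in\mathcal{H}$, this follows from lemma 3(a). Let $Y\notin\mathcal{H}$. Then $Y$ is non-degenerate, and $D(Y)=\{0,1\}$ by lemma 2. Theorem 1, applied along each subsequence, shows that $\Sigma(U)=\{u\}$ and $\Sigma(U')=\{u'\}$ are singletons. Since $M_{|Y|}(it)\ne0$ for small $t$, from (6) we get
$$
\P(U=u)\,u^{it}=\P(U'=u')\,(u')^{it}
$$
in a neighborhood of $t=0$. Therefore the two probabilities coincide and $u=u'$. So (B) holds in both cases.

Third, assume (B) and (C). Let $Y_n\eqd Y_{n,N_n}$ be independent of $U_n$. By lemma 1(a), $U_nY_n\Longrightarrow Z$. Choose $\epsilon>0$ with $\P(U>\epsilon)>\epsilon$. For large $n$
$$
\P(|U_nY_n|>\epsilon x)\ge\epsilon\,\P(|Y_n|>x),\quad x>0,
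$$
so $\{Y_n\}$ is tight. Let $Y$ and $Y'$ be its limits along two subsequences. Then $UY\eqd Z\eqd UY'$, and in particular $\P(Y\ne0)>0$. By (3), along these subsequences the scheme is coherent with kernels $Y$ and $Y'$, respectively.

If $\Sigma(U)$ has at least two points, then by theorem 1 and lemma 2 both kernels belong to $\mathcal{H}$ (recall that $\mathcal{H}$ contains the constants). Lemma 3(b) then gives $Y\eqd Y'$. If $\Sigma(U)=\{u\}$, then
$$
\E e^{itZ}=\P(U=0)+\P(U=u)\,\E e^{ituY},
$$
and the same holds with $Y'$, so again $Y\eqd Y'$. Thus (A) holds, which proves the theorem.

\smallskip

{\sc Corollary 2.} {\it Let a summation scheme be coherent with a non-degenerate kernel and satisfy $(8)$. Then $Z_n$ converges in distribution if and only if $U_n$ does.}

\smallskip

{\sc Proof.} The ``if'' part follows from lemma 1. The ``only if'' part follows from theorem 2, unless the limit of $Z_n$ is the constant $\beta$. In that case, after the reduction to $V_n=0$, inequality (9) shows that $U_n\to0$ in probability. This proves the corollary.

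\smallskip

For example, let $S_k$ be the partial sums of one sequence of independent random variables. Suppose that $S_k/b_k$, $b_k>0$, has a non-degenerate limit and that the independent indexes $N_n$ tend to infinity in probability. Then (2) holds automatically. So, whatever the limit law and the numbers $d_n>0$ are, $S_{N_n}/d_n$ converges if and only if $b_{N_n}/d_n$ converges. Note also that, by lemmas 2 and 3, the scale mixtures of every non-degenerate self-decomposable law are identifiable.

\smallskip

{\sc Remark 2.} Corollary 2 is false for the general random sequences of \cite[theorem 2]{KZ}, even if the kernel is infinitely divisible. Let $\ln U$ have the characteristic function $\max\{1-|t|,0\}$. Let $\ln U'$ have the $2$-periodic characteristic function which agrees with it on $[-1,1]$ (see \cite[Ch.~XV]{Feller}). Let $Y$ be the product of a copy of $U$ and an independent exponential variable. As a mixture of exponential laws, the law of $Y$ is infinitely divisible \cite{SvH}. Since $M_Y(it)=0$ for $|t|\ge1$, (6) gives $UY\eqd U'Y$. Now take $S_{n,k}=kY$, $b_{n,k}=k$, $d_n=n$, $a_{n,k}=c_n=0$, and let $N_n$ be $\lceil nU\rceil$ for odd $n$ and $\lceil nU'\rceil$ for even $n$. Then $Z_n$ converges and $U_n$ does not.

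\section{Necessity of affine centering}

Now let the shift be a prescribed continuous function of the scale factor. In \cite{KZ} the functions $\varphi(u)=\alpha u^{\rho+1}+\beta$, $\rho>0$, are considered. By the next theorem none of those with $\alpha\ne0$ admits a criterion like corollary 2 for all kernels.

\smallskip

{\sc Theorem 3.} {\it Let $\varphi$ be a continuous function on an open interval $I\subseteq(0,\infty)$. The following statements are equivalent{\rm:}

\smallskip

\noindent$(i)$ $\varphi$ is affine{\rm;}

\noindent$(ii)$ in every coherent summation scheme with a non-degenerate kernel such that $U_n\in I$ and $V_n=\varphi(U_n)$ almost surely, the weak convergence of $Z_n$ implies that of $U_n$.

\smallskip

\noindent If $\varphi$ is not affine, then $(ii)$ fails for a scheme with an infinitely divisible kernel and uniformly infinitesimal summands.}

\smallskip

{\sc Proof.} By corollary 2, $(i)$ implies $(ii)$. Let $\varphi$ not be affine.

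First, there are $u_-<u_+$ in $I$ such that the points of the graph over $u_-$, $u_0=\sqrt{u_-u_+}$ and $u_+$ are not collinear. Indeed, otherwise repeated insertion of geometric means would show that on each segment of $I$ the function $\varphi$ agrees with its chord on a dense set, and hence everywhere. Put $c=u_-/u_0=u_0/u_+$.

Second, we construct the kernel from a perpetuity. Let $(A_k,B_k)$, $k\ge1$, be independent pairs equal to $(c,0)$ with probability $\frac23$ and to $(1/c,1)$ with probability $\frac13$. Put $\Pi_0=1$, $\Pi_k=A_1\cdots A_k$ and
$$
W=\sum\nolimits_{k=1}^{\infty}\Pi_{k-1}B_k.
$$
The series converges, since $\Pi_k^{1/k}\to c^{1/3}<1$ almost surely. Separating the first term, we get
$$
W\eqd AW+B,\eqno(10)
$$
where $(A,B)\eqd(A_1,B_1)$ is independent of $W$. The variable $W$ is non-degenerate, because no number $x$ satisfies both $x=cx$ and $x=x/c+1$.

To decompose $W$ we use the first passage argument known for exponential functionals of L\'evy processes \cite{BLM, BMMS}. The sequence $\log_c\Pi_k$ is a random walk with steps $\pm1$ and positive drift. Hence $\tau=\min\{k:\Pi_k=c\}$ is almost surely finite. By the strong Markov property,
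$$
W=R+cW',\qquad R=\sum\nolimits_{k=1}^{\tau}\Pi_{k-1}B_k,
$$
where $W'\eqd W$ is independent of $R$. So $c\in D(W)$.

Up to time $\tau$ the sequence $\Pi_k$ makes a geometric number (possibly zero) of independent identically distributed excursions above the level $1$. It then makes one step down, which contributes nothing to $R$. Thus $R$ is compound geometric and therefore infinitely divisible. So is $W$, being the weak limit of the sums $R_0+cR_1+\ldots+c^mR_m$ formed from independent copies of $R$.

Third, choose $y$ so that $u_-y+\varphi(u_-)=u_0y+\varphi(u_0)$, and denote this common value by $z$. Since the three points are not collinear, $u_+y+\varphi(u_+)=z+u_0w$ with some $w\ne0$. For $Y=y+wW$ we have
\begin{align*}
u_0Y+\varphi(u_0)&=z+u_0w\,W,\\
u_-Y+\varphi(u_-)&=z+u_0w\,cW,\\
u_+Y+\varphi(u_+)&=z+u_0w\,(W/c+1).
\end{align*}
Let $\P(U=u_-)=\frac23$ and $\P(U=u_+)=\frac13$. Then (10) means that
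$$
UY+\varphi(U)\eqd u_0Y+\varphi(u_0).\eqno(11)
$$

Fourth, we build the scheme. Since $u_-/u_+=c^2$ and $W\eqd c^2W+R_0+cR_1$, there is an infinitely divisible variable $Q$ such that
$$
u_+Y+\varphi(u_+)\eqd u_-Y+\varphi(u_-)+Q.
$$
For odd $n$ let the first $n$ summands be identically distributed with $S_{n,n}\eqd u_0Y+\varphi(u_0)$. Put $N_n=n$ and $b_{n,n}=u_0$.

For even $n$ take two blocks of $n$ identically distributed summands, with block sums distributed as $u_-Y+\varphi(u_-)$ and $Q$. Let $N_n$ equal $n$ or $2n$ with probabilities $\frac23$ and $\frac13$. Put $b_{n,n}=u_-$ and $b_{n,2n}=u_+$.

Let the remaining summands be zero and the remaining $b_{n,k}$ be $u_0$. Put $a_{n,k}=\varphi(b_{n,k})$, $c_n=0$, $d_n=1$. The summands are uniformly infinitesimal, and $h_{n,N_n}=h$. By (11) the law of $Z_n$ does not depend on $n$. But $U_n=u_0$ for odd $n$ and $U_n\eqd U$ for even $n$. This proves the theorem.

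\section{Variance-mean mixtures with nearly normal kernels}

The kernel in theorem 3 was made to fit the curve. For the variance-mean relation the same phenomenon occurs with classical kernels and the usual normalization. Let the summands have means $\mu_{n,j}$ and finite positive variances $\sigma_{n,j}^2$, and put
$$
a_{n,k}=\sum\nolimits_{j=1}^k\mu_{n,j},\quad b^2_{n,k}=\sum\nolimits_{j=1}^k\sigma^2_{n,j},\quad c_n=0,\quad d_n^2=\E b^2_{n,N_n}.\eqno(12)
$$
Assume that
$$
\mu_{n,j}=\alpha_n\sigma^2_{n,j}/d_n,\qquad\alpha_n\to\alpha\ne0,\eqno(13)
$$
so that $V_n=\alpha_nU_n^2$. By \cite[theorem 4]{KZ}, under the random Lindeberg condition $Z_n$ converges if and only if $U_n$ does. That condition is used there to obtain coherency with the normal kernel.

Let $G$ have the gamma density $f(y)=y^{m-1}e^{-y}/(m-1)!$, $y>0$, where $m\in\mathbb{N}$. Put
$$
Y^{(m)}=(G-m)/\sqrt m.
$$
These laws are self-decomposable \cite{Sato}, have zero mean and unit variance, and tend to the standard normal law as $m\to\infty$.

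\smallskip

{\sc Theorem 4.} {\it For every $m\in\mathbb{N}$ and $\alpha>0$ there is a summation scheme satisfying $(12)$ and $(13)$ such that $\sigma_{n,j}^2=1$, $N_n\to\infty$ in probability, $Y_{n,k}\eqd Y^{(m)}$ for all $n$ and $k$, and $Z_n$ converges in distribution, while $U_n$ does not. For $\alpha<0$ the same is true with the kernel $-Y^{(m)}$.}

\smallskip

{\sc Proof.} The last assertion follows by changing the signs of the summands. So let $\alpha>0$ and $Y=Y^{(m)}$. The main task is to find positive random variables $U$ and $U'$ with different laws such that
$$
UY+\alpha U^2\eqd U'Y+\alpha U'^2,\qquad\E U^2=\E U'^2=1.\eqno(14)
$$
With $\lambda=\alpha\sqrt m$ and $u_*=m/(2\lambda)$ we have
$$
\sqrt m\,(uY+\alpha u^2)+\lambda u_*^2=uG+\lambda(u-u_*)^2.
$$
The parabola $v=\lambda(u-u_*)^2$ has two branches over $u>0$. On the left one take the point $u_0=u_*/2$, $v_0=\lambda u_*^2/4$. Parametrize the part $v\ge v_0$ of the right one by
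$$
u=r(v)=u_*+\sqrt{v/\lambda},
$$
and put $r(v)=r(v_0)$ for $v<v_0$. Let $f_{u,v}$ be the density of $uG+v$. We will find a signed measure $\nu$ on $[v_0,\infty)$ such that
$$
f_{u_0,v_0}(x)=\int f_{r(v),v}(x)\,\nu(dv)\ \text{ for almost all }x,\qquad\int r^2\,d|\nu|<\infty.\eqno(15)
$$

First, following the parametrix method, we pass to a Volterra equation of the second kind. Let
$$
\mathcal{L}F=\sum\nolimits_{j=0}^m\binom mj r(x)^jF^{(j)}.
$$
We apply this operator to functions whose distributional derivatives up to order $m$ are finite signed measures. Note that $f^{(j)}(0+)=0$ for $j<m-1$, $f^{(m-1)}(0+)=1$, and $\sum_{j=0}^m\binom mjf^{(j)}=0$ on $(0,\infty)$. Hence
$$
\mathcal{L}f_{u,v}=\Big(\frac{r(v)}{u}\Big)^m\delta_v+k_{u,v}(x)\,dx,\eqno(16)
$$
where $\delta_v$ is the unit mass at $v$ and
$$
k_{u,v}(x)=\frac{\I(x>v)}{u}\sum\nolimits_{j=1}^m\binom mj\Big[\Big(\frac{r(x)}{u}\Big)^j-1\Big]f^{(j)}\Big(\frac{x-v}{u}\Big).
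$$
Let $\mathcal{K}\nu$ be the measure with density $\int k_{r(v),v}(x)\,\nu(dv)$. Since $r\ge u_*$, the total variation norms of the measures $f^{(j)}_{r(v),v}$, $j\le m$, are bounded uniformly in $v$. So for a finite signed measure $\nu$ on $[v_0,\infty)$ we may differentiate under the integral sign, and (16) gives
$$
\mathcal{L}\int f_{r(v),v}\,\nu(dv)=\nu+\mathcal{K}\nu.\eqno(17)
$$

Second, we show that $\mathcal{K}$ is a contraction in a suitable norm. For $s>0$ and $v_1>v_0+1$ put $\omega(x)=r(x)^2e^{-s\min\{x,v_1\}}$. Let $\mathcal{M}$ be the Banach space of signed measures on $[v_0,\infty)$ with finite norm $\int\omega\,d|\nu|$. This norm is equivalent to $\int r^2d|\nu|$. We have $\|\mathcal{K}\|\le\sup_{v\ge v_0}J(v)$, where
$$
J(v)=\int_v^\infty|k_{r(v),v}(x)|\,\frac{\omega(x)}{\omega(v)}\,dx.
$$
Substitute $x=v+r(v)y$. The function $r$ is increasing and concave on $[v_0,\infty)$, so that $1\le r(x)/r(v)\le1+r'(v)y$, where $r'$ is the right derivative. Put
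$$
\Psi(\ell,y)=(1+\ell y)^2\sum\nolimits_{j=1}^m\binom mj\big[(1+\ell y)^j-1\big]\,|f^{(j)}(y)|.
$$
This function is integrable in $y$ for each $\ell>0$ and decreases to zero as $\ell\downarrow0$.

For any $s$ and $v_1$ we have $J(v)\le\int_0^\infty\Psi(r'(v),y)\,dy$. Since $r'(v)\to0$ as $v\to\infty$, we can fix $v_1$ so that $J(v)\le\frac12$ for all $v\ge v_1-1$ and all $s$. For $v_0\le v<v_1-1$ we have $\min\{x,v_1\}-v\ge\min\{u_*y,1\}$, whence
$$
J(v)\le\int_0^\infty\Psi(r'(v_0),y)\,e^{-s\min\{u_*y,1\}}\,dy.
$$
By dominated convergence the right-hand side is at most $\frac12$ for large $s$. With this choice $\|\mathcal{K}\|\le\frac12$.

Third, by (16) the measure $\mathcal{L}f_{u_0,v_0}$ consists of an atom and an exponentially decreasing density, so it belongs to $\mathcal{M}$. Hence the equation
$$
\nu+\mathcal{K}\nu=\mathcal{L}f_{u_0,v_0}
$$
has a solution $\nu\in\mathcal{M}$. Put $F=f_{u_0,v_0}-\int f_{r(v),v}\,\nu(dv)$. By (17), $\mathcal{L}F=0$. The derivatives $F^{(j)}$, $j<m$, are bounded functions, and then the equation shows that so is $F^{(m)}$. Thus $F$ has a version with continuous derivatives up to order $m-1$. This version is a classical solution of a homogeneous linear differential equation with continuous coefficients and positive leading coefficient. It vanishes on $(-\infty,v_0)$, and therefore everywhere. This proves (15).

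Fourth, let $\pi$ be $\delta_{u_0}$ minus the image of $\nu$ under $r$. Since $r>u_0$, we have $\pi\ne0$. By (15), $\int u^2d|\pi|<\infty$ and
$$
\int\P(uY+\alpha u^2\in\cdot\,)\,\pi(du)=0.
$$
Computing the total mass and the first moment of the left-hand side, we get $\int d\pi=\int u^2d\pi=0$. So the positive and negative parts $\pi^\pm$ have a common mass $M_0$ and a common second moment $M_2$. Take $0<\epsilon<1/\max\{M_0,M_2\}$ and put $u_1=\sqrt{(1-\epsilon M_2)/(1-\epsilon M_0)}$. The probability measures
$$
\epsilon\pi^\pm+(1-\epsilon M_0)\delta_{u_1}
$$
are different, and random variables $U$, $U'$ with these laws satisfy (14).

Finally, since $Y$ is self-decomposable, there are independent $\xi_1,\xi_2,\ldots$ with $\xi_1+\ldots+\xi_k\eqd\sqrt k\,Y$ for all $k$. They have zero means and unit variances. Take $U$ and $U'$ independent of them. Put $X_{n,j}=\xi_j+\alpha/\sqrt n$, and let $N_n=\lceil nU^2\rceil$ for odd $n$ and $N_n=\lceil nU'^2\rceil$ for even $n$.

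Under (12) we have $Y_{n,k}\eqd Y$ and $n\le d_n^2=\E N_n\le n+1$. So (13) holds with $\alpha_n=\alpha d_n/\sqrt n$. The scale factors $U_n=\sqrt{N_n}/d_n$ converge to $U$ along odd $n$ and to $U'$ along even $n$. By lemma 1 and (14), $Z_n$ has the same limit along both subsequences. This proves the theorem.

\smallskip

{\sc Remark 3.} The sign of the bias matters. Let $Y=Y^{(1)}$ be the centered exponential variable and let $\alpha<0$. Then for $U\ge0$
$$
\P(UY+\alpha U^2>x)=\E\,e^{-1+\alpha U-x/U}\,\I(U>0),\quad x>0.
$$
By the uniqueness theorem for Laplace transforms this function determines the law of $U$. Together with lemma 3 and (14), this shows that the variance-mean mixtures of the centered exponential law with a fixed $\alpha$ are identifiable if and only if $\alpha\le0$.

\begin{thebibliography}{99}

\bibitem{BMMS} A. Behme, M. Maejima, M. Matsui, N. Sakuma. Distributions of exponential integrals of independent increment processes related to generalized gamma convolutions. arXiv:1211.5281, 2012.

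\bibitem{BLM} J. Bertoin, A. Lindner, R. Maller. On continuity properties of the law of integrals of L\'evy processes. {\it S\'eminaire de Probabilit\'es XLI}, Springer, 2008, 137--159.

\bibitem{Bunge} J. Bunge. Nested classes of $C$-decomposable laws. {\it Ann. Probab.} 25 (1997), 215--229.

\bibitem{Feller} W. Feller. {\it An Introduction to Probability Theory and Its Applications}, Vol. II, 2nd ed. Wiley, 1971.

\bibitem{FL} D.-J. Feng, K.-S. Lau. Multifractal formalism for self-similar measures with weak separation condition. {\it J. Math. Pures Appl.} 92 (2009), 407--428.

\bibitem{GK} B. V. Gnedenko, V. Yu. Korolev. {\it Random Summation: Limit Theorems and Applications}. CRC Press, 1996.

\bibitem{K94} V. Yu. Korolev. Convergence of random sequences with the independent random indices. I. {\it Theory Probab. Appl.} 39 (1994), 282--297.

\bibitem{K13} V. Yu. Korolev. Generalized hyperbolic laws as limit distributions for random sums. {\it Theory Probab. Appl.} 58 (2014), 63--75.

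\bibitem{KZ} V. Yu. Korolev, A. I. Zeifman. On convergence of the distributions of random sequences with independent random indexes to variance-mean mixtures. arXiv:1410.1022, 2014.

\bibitem{KZ19} V. Yu. Korolev, A. I. Zeifman. Multivariate scale-mixed stable distributions and related limit theorems. arXiv:1912.02108, 2019.

\bibitem{NN} N. N. Nguyen, X. Nguyen. Identifiability of infinite location-scale Gaussian mixtures. arXiv:2611.29836, 2026.

\bibitem{Sato} K. Sato. {\it L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{SvH} F. W. Steutel, K. van Harn. {\it Infinite Divisibility of Probability Distributions on the Real Line}. Marcel Dekker, 2004.

\bibitem{Szasz} D. Sz\'asz. Limit theorems for the distributions of the sums of a random number of random variables. {\it Ann. Math. Statist.} 43 (1972), 1902--1913.

\bibitem{SF} D. Sz\'asz, B. Freyer. On the sums of a random number of random variables. {\it Litovsk. Mat. Sb.} 11 (1971), 181--187.

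\bibitem{Teicher} H. Teicher. Identifiability of mixtures. {\it Ann. Math. Statist.} 32 (1961), 244--248.

\bibitem{Urbanik} K. Urbanik. L\'evy's probability measures on Euclidean spaces. {\it Studia Math.} 44 (1972), 119--148.

\bibitem{Wolfe} S. J. Wolfe. Continuity properties of decomposable probability measures on Euclidean spaces. {\it J. Multivariate Anal.} 13 (1983), 534--538.

\end{thebibliography}

\end{document}
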